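# How sharp can estimation after selection be? Worst-design Hellinger risk in binary and normal regression with a continuous monotone link

Claude

*Autonomous unpublished manuscript*

## Summary

Removing noninformative features is expected to reduce the squared Hellinger risk from $p_0\log(p/p_0)/n$ to $p_0/n$ when $p_0$ of $p$ features are informative. We determine how far this gain extends beyond linear and logistic regression. The response is binary or unit-variance normal. Its natural parameter is a known, continuous, nondecreasing and nonconstant function of the linear predictor.

For every such link we find the minimax risk over an $L_0$-band, in the worst case over designs, up to universal constants. The model size $p_0\ge4$ is known, and the design is fixed or is random with a known law. The degree of separation may lie anywhere between a multiple of $\log p/n$ and a constant fraction of its largest possible value.

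The risk is $p_0/n$ times an explicit index of the link, which lies between $1$ and $\log(en/p_0)$. The lower bound applies to any estimator, even one that is told the informative features. The index is bounded if and only if the link is quasisymmetric at small scales of the natural parameter. The probit and cauchit links qualify. A guessing parameter costs a factor $\log(n/p_0)$, and certain very heavy latent tails cost $\log\log(n/p_0)$.

**Keywords:** Degree of separation; generalized linear models; local entropy; minimax lower bound; oracle estimation; quasisymmetry.

## 1 Introduction

One reason to select features is to estimate better. An estimator that must locate $p_0$ informative features among $p$ candidates pays a logarithmic factor for the search. Once those features can be identified, the factor should disappear.

Shen, Pan and Zhu [16] formulate this principle for likelihood methods and call it sharp parameter estimation. Let $\beta^0$ have support $A_0$ of size $p_0$, and let $h$ be the Hellinger distance. Their key condition is
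$$
C_{\min}(\beta^0)\equiv\inf_{A\ne A_0,\ |A|\le p_0}\ \inf_{\operatorname{supp}\beta\subset A}\frac{h^2(\beta,\beta^0)}{|A_0\setminus A|}\ \ge\ d_0\frac{\log p}{n}. \tag{1}
$$
Under (1) they state a squared Hellinger risk of order $p_0/n$ for the constrained $L_0$-likelihood and its truncated $L_1$ surrogate. Their method allows a general link, but this rate is given for linear and logistic regression, with the linear predictor in a compact set.

Without compactness, the general bounds that we know contain a logarithm. Baraud and Chen [3] obtain $(p_0/n)\log(en/p_0)$ for known $A_0$, any monotone link and any design; see also [5]. Log-free bounds such as those in [12] have constants that depend on a bound for the natural parameter.

Some logarithms are known to be real. Massart and Nédélec [14] show that one is needed for halfspace classification under bounded noise, which corresponds to a step link; see also [19]. Chardon, Pathak and Zhivotovskiy [7] show that the logistic log-likelihood ratio has worst-case order $p_0\log(en/p_0)$ when $p_0\ge3$. Their result concerns that statistic rather than the attainable risk.

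Three questions arise. First, for a given link, what is the smallest risk that any method can guarantee under (1)? Second, can stronger separation, or knowledge of $A_0$, lower it? Third, which links permit the rate $p_0/n$ for all designs?

We answer these questions for binary and unit-variance normal responses with a known continuous monotone link. We assume that $p_0\ge4$ is known and that the design is fixed or has a known law. First, the worst-design minimax risk under (1) has order
$$
\frac{p_0}{n}\,\Lambda\Big(\frac{p_0}{n}\Big), \tag{2}
$$
provided that $p_0\log p/n$ is below a constant times the squared Hellinger diameter of the model. The index $\Lambda$ measures how abruptly the link passes from flat to steep. The constants in (2) do not depend on the link.

Second, (2) remains a lower bound when $A_0$ is known and $C_{\min}$ is within a factor $36$ of its largest possible value. An abrupt link allows a second selection problem to be hidden inside the true model.

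Third, $\Lambda$ is bounded exactly when the link satisfies a local form of the Beurling–Ahlfors condition [4].

The lower bound uses polynomial spikes, a device related to the constructions in [14, 7]. The main work is to show that these spikes are the only obstruction. This follows from a local entropy bound for monotone transforms of linear functions (Lemma 2). That bound needs no smoothness, no concavity of the likelihood and no condition on the design.

Section 2 defines the index and the estimators. Section 3 gives the upper bounds and then the lower bound. Section 4 treats particular links. Proofs are in Section 5.

## 2 Method

### 2.1 The model and the index of a link

Let $Q_u$, $u\in\mathbb R$, have density $\exp\{uz-b(u)\}$. We consider the Bernoulli family, with $b(u)=\log(1+e^u)$, and the family $N(u,1)$, with $b(u)=u^2/2$. Given the predictors $x_1,\dots,x_n\in\mathbb R^p$, the responses are independent, and
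$$
Z_i\sim Q_{\phi(x_i^T\beta^0)} .
$$

**Assumption A (Link).** The function $\phi:\mathbb R\to\mathbb R$ is known, continuous, nondecreasing and nonconstant.

The inverse link is $F=b'\circ\phi$. Linear and logistic regression correspond to $\phi(t)=t$.

For a *fixed design*, $P$ denotes the empirical law of the predictors. For a *random design*, the predictors are independent draws from a known law $P$. Put
$$
h_0^2(u,u')=1-\int\sqrt{dQ_u\,dQ_{u'}},\qquad
h^2(\beta,\beta')=\int h_0^2\{\phi(x^T\beta),\phi(x^T\beta')\}\,dP(x).
$$
Let $D=\sup_{t,t'}h_0\{\phi(t),\phi(t')\}$. Then $0<D\le1$, with $D=1$ if $\phi$ is onto. Taking $A=\emptyset$ in (1) shows that $C_{\min}\le D^2/p_0$.

Write $[y]=\max\{-1,\min(y,1)\}$ and
$$
v(t,t')=b''(\phi(t))\,[\phi(t')-\phi(t)]^2 .
$$
We say that $\phi$ has a *cliff of order $\kappa\ge1$ at resolution $\eta\ge0$* if, for some real $t$ and $s$,
$$
v(t,t+s)>\kappa\,\{v(t,t-\kappa s)+\eta\}. \tag{3}
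$$
That is, a short move in one direction changes the response law much more than a long move in the other.

A cliff of order $\kappa$ is also a cliff of every smaller order. Let $\kappa(\eta)$ be the supremum of the orders, with $\kappa(\eta)=1$ if there is no cliff. The *index* of the link is
$$
\Lambda(\eta)=1+\log\kappa(\eta).
$$
It is nonincreasing in $\eta$. Since $v\le1$, we have $1\le\Lambda(\eta)\le\log(e/\eta)$ for $0<\eta\le1$.

Throughout, $c$, $C$ and $d_0\ge1$ are positive universal constants. The values of $c$ and $C$ may change from line to line.

### 2.2 Constrained estimation by truncated comparisons

Let $u_i(\beta)=\phi(x_i^T\beta)$ and $\mu_i(\beta)=b'(u_i(\beta))$. We compare two parameters through
$$
T(\beta,\beta')=\sum_{i=1}^n\Big\{Z_i-\frac{\mu_i(\beta)+\mu_i(\beta')}{2}\Big\}\,[u_i(\beta')-u_i(\beta)] .
$$
For nearby parameters this approximates the log-likelihood ratio. Let $\hat\beta$ minimize, to within $1$,
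$$
\sup_{\|\beta'\|_0\le p_0}T(\beta,\beta')\quad\text{subject to}\quad\|\beta\|_0\le p_0. \tag{4}
$$
The min–max form is that of $\rho$-estimation [2].

For a random design, split the sample into four parts of size $\lfloor n/4\rfloor$ and proceed as follows.

**Step 1.** For each set $A$ of size $p_0$, compute (4) on each of the first three parts, using only the features in $A$. Take the pointwise median of the three fitted linear predictors.

**Step 2.** Let $\tilde\beta_A$, supported in $A$, minimize to within $1/n$ the squared Hellinger distance under $P$ to this median fit.

**Step 3.** On the fourth part, test each pair of candidates $\tilde\beta_A$ by the test (T3) of Section 5. Score each candidate by its largest distance to a candidate that beats it, with score zero if none does. Let $\tilde\beta$ be a candidate of smallest score.

Step 1 adapts the majority-of-three rule of [1], and Step 3 is Birgé's tournament [6]. These estimators serve to identify the optimal risk. We do not claim that they can be computed efficiently, or that the constrained likelihood attains the same bounds.

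## 3 Theory

In this section $\Lambda=\Lambda(p_0/n)$ and $\|\beta^0\|_0=p_0\ge1$.

### 3.1 Fixed designs

**Theorem 1 (*Risk bound for a fixed design*).** Under Assumption A, the following hold for every fixed design.

**(A)** (With separation) If (1) holds, then $Eh^2(\hat\beta,\beta^0)\le Cp_0\Lambda/n$.

**(B)** (Without separation) In all cases, $Eh^2(\hat\beta,\beta^0)\le Cp_0\{\Lambda+\log(ep/p_0)\}/n$.

Thus separation removes the term due to the search over features, whatever the link.

### 3.2 Random designs

**Theorem 2 (*Risk bound for a random design*).** Under Assumption A and (1), for every known design law and $n\ge4$,
$$
Eh^2(\tilde\beta,\beta^0)\le Cp_0\Lambda/n .
$$

### 3.3 Lower bound for any method

**Theorem 3 (*Limit of sharp parameter estimation*).** Under Assumption A, suppose that $4\le p_0\le\min(p,nD^2/2)$. There are a design $P$ and a finite set $\mathcal B$ of parameters with the following properties.

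**(A)** (Nearly maximal separation) Every $\beta^0\in\mathcal B$ has support $\{1,\dots,p_0\}$ and satisfies $C_{\min}(\beta^0)\ge D^2/(36p_0)$.

**(B)** (Lower bound) Whether $P$ is used as a fixed or as a random design, every estimator $\check\beta$ satisfies
$$
\max_{\beta^0\in\mathcal B}Eh^2(\check\beta,\beta^0)\ge c\,p_0\Lambda/n .
$$
The same holds for estimators of the conditional law of the response that lie outside the model.

Following [16], but fixing the model size, define the $L_0$-band
$$
B_0(p_0,l)=\{\beta:\|\beta\|_0=p_0,\ C_{\min}(\beta)\ge l\}.
$$
Theorems 1–3 give the following.

**Corollary 1 (*Minimax risk over an $L_0$-band*).** Under Assumption A, let $4\le p_0\le p$ and $d_0\log p/n\le l\le D^2/(36p_0)$. For fixed designs, and also for random designs with a known law,
$$
c\,\frac{p_0\Lambda}{n}\ \le\ \sup_P\ \inf_{\check\beta}\ \sup_{\beta^0\in B_0(p_0,l)}Eh^2(\check\beta,\beta^0)\ \le\ C\,\frac{p_0\Lambda}{n}.
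$$

The order does not depend on $l$ in this range. Moreover, by Theorems 1(B) and 3, revealing $A_0$ improves the worst fixed-design risk by at most a factor $C\{1+\log(ep/p_0)/\Lambda\}$. When $\Lambda$ is at least of order $\log(ep/p_0)$, even perfect selection gains only a constant.

The least favorable design depends on $(n,p_0,\phi)$. A particular design may be easier.

## 4 Generalized linear models

We first identify the links for which the rate in Corollary 1 is $p_0/n$.

**Proposition 1.** Under Assumption A, $\sup_{\eta>0}\Lambda(\eta)<\infty$ if and only if $\phi$ is a bijection of $\mathbb R$ whose inverse $\psi$ satisfies, for some $M\ge1$,
$$
\frac1M\le\frac{\psi(u+\delta)-\psi(u)}{\psi(u)-\psi(u-\delta)}\le M\qquad\text{for all }u\in\mathbb R,\ 0<\delta\le1. \tag{5}
$$
In that case $\kappa(\eta)\le M$ for all $\eta$. For a binary response, (5) implies that $F(-t)+1-F(t)=O(t^{-a})$ as $t\to\infty$, for some $a>0$.

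Condition (5) is the quasisymmetry condition of [4], restricted to scales at most one. It does not require differentiability.

**Proposition 2.** In (A)–(C), $\eta\to0$ and the implied constants depend on the link.

**(A)** (Standard binary links) For the logit, probit, complementary log-log and Student $t$ links, including the cauchit link, $\Lambda(\eta)\asymp1$.

**(B)** (Floors and ceilings) If $\phi$ satisfies Assumption A and is bounded above or below, then $\Lambda(\eta)\asymp\log(1/\eta)$.

**(C)** (Very heavy tails) For a binary response and $\phi(t)=\operatorname{sgn}(t)\{\log^a(e+|t|)-1\}$ with $0<a<1$, we have $\Lambda(\eta)\asymp\log\log(1/\eta)$.

**(D)** (Kinks) For a normal response and $\phi(t)=\max(t,at)$,
$$
\Lambda(\eta)\asymp1+\log\min(1/a,1/\eta),
$$
uniformly in $0<a\le1$ and $0<\eta\le1$.

Part (B) covers logistic regression with a known positive guessing or misclassification probability. It also covers normal regression with a sigmoid or softplus mean.

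A binary response can be written as $I(\varepsilon\le x^T\beta^0)$, with latent error $\varepsilon\sim F$, when $\phi$ is onto. Shen, Pan and Zhu argue that selection does not need exponential error tails. Part (A) shows that sharp estimation does not need them either, since Cauchy tails are allowed. By Proposition 1, however, the rate $p_0/n$ for all designs requires that $\varepsilon$ have a finite moment of some positive order.

## 5 Appendix

### Preliminaries

Besides the lemmas of Sauer and Fano, we use three standard results.

**(T1)** [17, Section 2.6] For fixed maps $x(\cdot)$ into $\mathbb R^d$ and $a(\cdot)$ into $[-\infty,\infty]$, the sets $\{x(\cdot)^T\theta>a(\cdot)\}$, $\theta\in\mathbb R^d$, have VC dimension at most $d$. Hence, by Theorem 2.6.7 there, the following holds. If $f_i$ are continuous and nondecreasing with $|f_i|\le W_i$, then any $\delta$-separated set of vectors $(f_i(x_i^T\theta))_{i\le n}$ has at most $\{C\max(1,\|W\|/\delta)\}^{2d}$ elements.

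**(T2)** [18, Theorem 8.1.6] Let $\epsilon_i$ be independent standard normal variables or independent random signs. Let $0\in\mathcal W\subset\{w:\|w\|\le r\}$ have covering numbers $N(\delta)$. With probability at least $1-2e^{-y}$,
$$
\sup_{w\in\mathcal W}\epsilon^Tw\le C\Big\{\int_0^r\sqrt{\log N(\delta)}\,d\delta+r\sqrt y\Big\}.
$$

**(T3)** [11, Chapter 16; 6] For two laws at Hellinger distance $\delta$, there is a test between them, based on $m$ independent observations, with the following property. If the true law is within $\delta/4$ of one of them, the other is chosen with probability at most $e^{-m\delta^2/4}$.

Both response families satisfy $b''\le1$ and $|b'''|\le b''$. Hence $b''(u')\le e^{|u'-u|}b''(u)$. Also
$$
-\log\{1-h_0^2(u,u')\}=\frac{b(u)+b(u')}2-b\Big(\frac{u+u'}2\Big),
$$
so $h_0(u,u')$ increases as $u'$ moves away from $u$. Writing $\mathrm{KL}$ for the Kullback–Leibler divergence, Taylor's formula gives
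$$
h_0^2(u,u')\ge c\,b''(u)(u'-u)^2,\quad \mathrm{KL}(Q_{u'},Q_u)\le b''(u)(u'-u)^2\quad\text{if }|u'-u|\le1. \tag{6}
$$

Put $J(u,u')=\{b'(u')-b'(u)\}[u'-u]$. Then, for all $u$ and $u'$,
$$
J(u,u')\ge\tfrac12b''(u)[u'-u]^2,\qquad J(u,u')\ge h_0^2(u,u'). \tag{7}
$$
The first bound follows by integrating $b''(u+y)\ge e^{-|y|}b''(u)$. For the second, $J$ is the symmetrized Kullback–Leibler divergence when $|u'-u|\le1$. When $|u'-u|>1$, it equals the total variation distance in the binary case and exceeds $1$ in the normal case.

### A local entropy bound

A *slab* is a set $\{\theta\in\mathbb R^d:|x^T\theta|\le s\}$ with $x\ne0$ and $s>0$. For subsets of $\mathbb R^d$, $|\cdot|$ denotes volume.

**Lemma 1.** Let $V$ be the intersection of a ball centered at the origin with finitely many slabs $S_k$. Let $V_k$ be the same intersection with $S_k$ omitted. Then
$$
\sum_k\frac{|V_k\setminus S_k|}{|V_k|}\le d .
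$$

*Proof.* Let $G_k(t)=|V_k\setminus tS_k|/|V_k|$ for $t>0$, and $g_k=G_k(1)<1$. By symmetry, $G_k$ is twice the upper tail function of a linear functional under the uniform law on $V_k$. It is therefore log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [15]. Since $G_k(0+)=1$, we have $G_k(t)\le g_k^t$ for $t\ge1$.

For $t>1$, the sets $(V_k\cap tS_k)\setminus V$ lie in $tV\setminus V$. They are disjoint, because a point of the $k$th set lies outside $S_k$ and inside every other slab. As $|V|=(1-g_k)|V_k|$,
$$
\sum_k\frac{g_k-g_k^t}{1-g_k}\le t^d-1 .
$$
Divide by $t-1$, let $t\downarrow1$, and use $\log(1/g)\ge1-g$. ∎

In the next two lemmas, $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary. The functions $w_i:\mathbb R\to\mathbb R$ are continuous and nondecreasing, with $w_i(0)=0$. For some $K\ge1$ and $\eta_i\ge0$, they satisfy
$$
\max\{w_i^2(s+s/K),\ w_i^2(-s/K)\}\le K\{w_i^2(s)+\eta_i\}\qquad\text{for all }s\in\mathbb R. \tag{8}
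$$
If (8) holds for $K$, it holds for any larger $K$. Write $w(\theta)=(w_i(x_i^T\theta))_{i\le n}$ and $\Gamma=\sum_i\eta_i$.

**Lemma 2.** Let $r>0$, $r^2\ge\Gamma$ and $0<\varepsilon\le1$. Suppose that $w(\theta_1),\dots,w(\theta_N)$ have norms at most $r$ and mutual distances exceeding $\varepsilon r$. Then
$$
\log N\le Cd\log(eK/\varepsilon).
$$

The proof counts points by their chance of surviving random constraints, as in Karger's count of small cuts [9]. It uses a leave-one-out bound, as in Haussler's packing argument [8]. The aim is to split the points into few groups, each with an approximate envelope small enough for (T1).

*Proof.* Discard the indices with $x_i=0$. For $s\ge0$ let $\omega_i(s)=\min\{w_i^2(s),w_i^2(-s)\}$, which is continuous and nondecreasing. Put
$$
\Omega(\theta)=\sum_i\omega_i(|x_i^T\theta|)\le\|w(\theta)\|^2,\qquad\lambda=\frac d{r^2},\qquad\alpha=\frac{\varepsilon^2}{64},\qquad\tau=\frac1{4K^2}.
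$$

*Step 1: a random convex body.* Take a centered ball of radius $R$ containing every $\theta_j$. Independently for each $i$, draw a Poisson process on $(0,R\|x_i\|]$ with intensity $\lambda\,d\omega_i(s)$. To each of its points $s$ attach the slab $\{|x_i^T\theta|\le s\}$. Let $V$ be the intersection of the ball with these finitely many slabs. Given $V$, let $\Delta$ be uniform on $V$.

The slabs that exclude a point $\theta$ of the ball have total intensity $\lambda\Omega(\theta)$. Hence
$$
\Pr(\theta_j\in V)\ge e^{-d}. \tag{9}
$$

Let $E_j$ denote expectation given $\theta_j\in V$. Under this conditioning the slabs form a Poisson process $\Pi$. Its intensity $\Xi_j$ is the original intensity restricted to slabs containing $\theta_j$. The Mecke formula [10, Chapter 4] states that, for $f\ge0$,
$$
\int E_jf(S,\Pi)\,\Xi_j(dS)=E_j\sum_{S\in\Pi}f(S,\Pi\setminus\{S\}).
$$
Take $f(S,\Pi)=|V(\Pi)\setminus S|/|V(\Pi)|$. Lemma 1 gives $E_j\,\Xi_j\{S:\Delta\notin S\}\le d$. The slabs removed by the conditioning have intensity at most $d$. Thus $\lambda E_j\Omega(\Delta)\le2d$.

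Define $q_i=q_i(V)$ by $\Pr(|x_i^T\Delta|>q_i\mid V)=\alpha$. Then $\alpha\,\omega_i(q_i)\le E\{\omega_i(|x_i^T\Delta|)\mid V\}$. We have shown that
$$
E_j\Omega(\Delta)\le2r^2,\qquad E_j\sum_i\omega_i(q_i)\le2r^2/\alpha. \tag{10}
$$

*Step 2: envelopes.* For $z\in\mathbb R^d$ define
$$
W_i(V,z)=\max\{|w_i(s)|:\ |s-x_i^Tz|\le\tau q_i\}.
$$
Let $\bar w(\theta)$ be $w(\theta)$ with its $i$th coordinate truncated to $[-W_i,W_i]$. Say that $(V,z)$ *captures* $j$ if
$$
\|W\|^2\le24Kr^2/\alpha\quad\text{and}\quad\|\bar w(\theta_j)-w(\theta_j)\|\le\varepsilon r/4 .
$$
The vectors $\bar w(\theta_j)$ of the captured indices are $\varepsilon r/2$-separated. By (T1), any pair $(V,z)$ captures at most $N_0=(CK/\varepsilon^4)^d$ indices.

*Step 3: capture is likely.* Condition on $\theta_j\in V$ and take $z=\theta_j+\tau\Delta$. Fix $i$, and put $a=x_i^T\theta_j$ and $m=\max(q_i,|x_i^T\Delta|)$. Each $s$ in the definition of $W_i$ has the form $a+y$ with $|y|\le2\tau m$. There are two cases.

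- If $|y|\le|a|/K$, then $s$ lies between $0$ and $a+a/K$. By (8), $w_i^2(s)\le K\{w_i^2(a)+\eta_i\}$.
- Otherwise $|s|\le(K+1)|y|\le m/K$. Suppose $s\ge0$; the case $s<0$ is symmetric. Monotonicity gives $w_i^2(s)\le w_i^2(m)$, and (8) gives $w_i^2(s)\le K\{w_i^2(-m)+\eta_i\}$. So $w_i^2(s)\le K\{\omega_i(m)+\eta_i\}$.

Therefore
$$
W_i^2\le K\{w_i^2(x_i^T\theta_j)+\omega_i(q_i)+\omega_i(|x_i^T\Delta|)+\eta_i\},
$$
and (10) yields $E_j\|W\|^2\le6Kr^2/\alpha$.

Truncation changes the $i$th coordinate of $w(\theta_j)$ only if $|x_i^T\Delta|>q_i$. Given $V$, this has probability $\alpha$. Hence $E_j\|\bar w(\theta_j)-w(\theta_j)\|^2\le\alpha r^2$. By Markov's inequality, applied twice, $(V,\theta_j+\tau\Delta)$ captures $j$ with conditional probability at least $1/2$.

*Step 4: counting.* If $\theta_j\in V$, then $\theta_j+\tau V\subset2V$. By (9) and Step 3,
$$
\frac{e^{-d}}2\le E\,\frac1{|\tau V|}\int_{2V}I\{(V,z)\text{ captures }j\}\,dz .
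$$
Summing over $j$ gives $N\le2e^d(2/\tau)^dN_0$. ∎

**Lemma 3.** Let $\epsilon$ be as in (T2), and let $S=\sup_\theta\{\epsilon^Tw(\theta)-\|w(\theta)\|^2/64\}$. For $y\ge0$,
$$
\Pr\big(S>C\{d\log(eK)+\Gamma+y\}\big)\le4e^{-y}.
$$

*Proof.* Let $r_0^2=C'\{d\log(eK)+\Gamma+y\}$ and $r_j=2^jr_0$, where $C'$ is a large constant. Apply Lemma 2 and (T2). Outside an event of probability $\sum_{j\ge0}2e^{-y-j}\le4e^{-y}$,
$$
\sup_{\|w(\theta)\|\le r_j}\epsilon^Tw(\theta)\le Cr_j\big\{\sqrt{d\log(eK)}+\sqrt{y+j}\big\}\le\frac{r_j^2}{256}\qquad\text{for all }j\ge0 .
$$
The objective is then negative wherever $r_{j-1}<\|w(\theta)\|\le r_j$ with $j\ge1$. Elsewhere it is at most $r_0^2/256$. ∎

### Proof of Theorem 1

Put $\eta=p_0/n$, $t_i=x_i^T\beta^0$, $\sigma_i^2=b''(\phi(t_i))$ and $\xi_i=Z_i-\mu_i(\beta^0)$. Define
$$
w_i(s)=[\phi(t_i+s)-\phi(t_i)].
$$

*Step 1: verification of (8).* There is no cliff of order $\kappa=2\kappa(\eta)$ at resolution $\eta$. The failure of (3) at the point $t_i$ with step $-s/\kappa$ gives
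$$
w_i^2(-s/\kappa)\le\kappa\{w_i^2(s)+\eta/\sigma_i^2\}.
$$
Next suppose $|w_i(s)|<1$, and let $t=t_i+s$. Then $b''(\phi(t))\ge\sigma_i^2/e$. The failure of (3) at $t$ with step $s/\kappa$ gives
$$
[\phi(t+s/\kappa)-\phi(t)]^2\le\kappa\{w_i^2(s)+e\eta/\sigma_i^2\}.
$$
Since $|[\cdot]|$ is subadditive, $w_i^2(s+s/\kappa)\le6\kappa\{w_i^2(s)+\eta/\sigma_i^2\}$. This last bound is trivial when $|w_i(s)|=1$. Thus (8) holds with $K=6\kappa$ and $\eta_i=\eta/\sigma_i^2$, and $\log(eK)\le C\Lambda$.

*Step 2: the stochastic term.* For $B\subset A_0^c$ with $|B|\le p_0$, let
$$
\ell_B=\min\{2|B|\log p,\ p_0\log(ep/p_0)\}.
$$
Then $\sum_Be^{-\ell_B}\le3$. For $\|\beta\|_0\le p_0$, put $\ell(\beta)=\ell_B$ with $B=\operatorname{supp}\beta\setminus A_0$, and abbreviate $w_i=w_i(x_i^T(\beta-\beta^0))$. We claim that, for a universal constant $C_1$,
$$
G=\sup_{\|\beta\|_0\le p_0}\Big\{\sum_i\big(\xi_iw_i-\tfrac18\sigma_i^2w_i^2\big)-C_1\ell(\beta)\Big\}\quad\text{satisfies}\quad EG\le Cp_0\Lambda. \tag{11}
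$$

In the normal case $\sigma_i=1$ and $\Gamma=p_0$. For each $B$, apply Lemma 3 to the coordinates in $A_0\cup B$, with $d\le2p_0$ and with $y+\ell_B$ in place of $y$. A union bound gives
$$
\Pr\{G>C(p_0\Lambda+\Gamma+y)\}\le12e^{-y},
$$
which proves (11).

In the binary case we first symmetrize, in the manner of [13]. Let $Y_i$ indicate the less likely value of $Z_i$, with ties broken arbitrarily, and let $\pi_i=EY_i$. Then $\xi_i=\zeta_i(Y_i-\pi_i)$ for a fixed sign $\zeta_i$, and $\sigma_i^2\ge\pi_i/2$. With $g_i=w_i+\zeta_iw_i^2/32$,
$$
\xi_iw_i-\tfrac18\sigma_i^2w_i^2\le\zeta_i(Y_i-\pi_i)g_i-\tfrac1{32}(Y_i+\pi_i)w_i^2 .
$$
As a function of $s$, $g_i$ is continuous and nondecreasing, and $\frac{31}{32}|w_i|\le|g_i|\le\frac{33}{32}|w_i|$. So it satisfies (8) with $2K$ and the same $\eta_i$.

By Jensen's inequality, we may replace $\pi_i$ by an independent copy $Y_i'$ of $Y_i$. Exchanging $Y_i$ and $Y_i'$ at random introduces signs $\epsilon_i$. Separating the two copies gives
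$$
EG\le2E\sup_\beta\Big\{\sum_{i:Y_i=1}\big(\epsilon_ig_i-\tfrac1{64}g_i^2\big)-\tfrac12C_1\ell(\beta)\Big\}.
$$
Given $Y$, the union bound above applies with $\Gamma=\sum_iY_i\eta/\sigma_i^2$. Since $E\Gamma\le2p_0$, (11) follows.

*Step 3: conclusion.* By (7),
$$
T(\beta^0,\beta)=\sum_i\xi_iw_i-\frac12\sum_iJ\{u_i(\beta^0),u_i(\beta)\}\le G+C_1\ell(\beta)-\frac n4h^2(\beta,\beta^0).
$$
Note that $|\operatorname{supp}\beta\setminus A_0|\le|A_0\setminus\operatorname{supp}\beta|$. Under (1) with $d_0\ge16C_1$, this gives $C_1\ell(\beta)\le nh^2(\beta,\beta^0)/8$. Hence $T(\beta^0,\beta)\le G-nh^2(\beta,\beta^0)/8$ for all feasible $\beta$. By the antisymmetry of $T$ and the definition of $\hat\beta$,
$$
\frac n8h^2(\hat\beta,\beta^0)-G\le T(\hat\beta,\beta^0)\le\sup_{\|\beta'\|_0\le p_0}T(\beta^0,\beta')+1\le G+1 .
$$
Taking expectations proves (A). For (B), repeat the last step with $G+C_1p_0\log(ep/p_0)$ in place of $G$. ∎

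### Proof of Theorem 2

Let $m=\lfloor n/4\rfloor$.

*Step 1: the median fit for $A_0$.* We follow the argument of [1], applied to level sets of the loss. Let $\nu$ be the product of $P$ and the uniform law on $[0,1]$. For $\beta$ supported in $A_0$, define
$$
\mathcal E_\beta=\big\{(x,y):h_0^2\{\phi(x^T\beta),\phi(x^T\beta^0)\}>y\big\}.
$$
Then $\nu(\mathcal E_\beta)=h^2(\beta,\beta^0)$. By monotonicity, $\mathcal E_\beta$ has the form $\{x^T\beta>a_1(x,y)\}\cup\{x^T\beta<a_2(x,y)\}$. By (T1) and Sauer's lemma, these sets have at most $\{e(1+N/p_0)\}^{2p_0}$ traces on any $N$ points.

Attach independent uniform variables $U_i$ to the predictors $X_i$ of one part of the sample. Fix a measurable set $R$, and let $I_i(\beta)$ indicate that $(X_i,U_i)\in\mathcal E_\beta\cap R$. For an independent copy $I_i'$ we have $I_i'-2I_i=\frac32(I_i'-I_i)-\frac12(I_i'+I_i)$. Symmetrization therefore gives
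$$
E\sup_\beta\Big\{m\nu(\mathcal E_\beta\cap R)-2\sum_iI_i(\beta)\Big\}\le E\sup_\beta\sum_i(3\epsilon_i-1)I_i(\beta)\le9p_0\log\Big\{e\Big(1+\frac{m\nu(R)}{p_0}\Big)\Big\}. \tag{12}
$$
The last step uses $E\exp\{\frac29(3\epsilon_i-1)\}\le1$, the bound on traces for the sample points in $R$, and Jensen's inequality.

Let $\hat\beta$ be the fit on this part with the features $A_0$. It does not depend on the $U_i$. Apply Theorem 1(B) given the predictors, with $p=p_0$. Since $\Lambda(p_0/m)\le\Lambda$, we get $E\sum_iI_i(\hat\beta)\le Cp_0\Lambda$.

Put $f(x,y)=\Pr\{(x,y)\in\mathcal E_{\hat\beta}\}$. For $0<a<1$, take $R=\{f>a\}$ and $z=m\nu(R)/p_0$. Since $E\nu(\mathcal E_{\hat\beta}\cap R)\ge a\nu(R)$, (12) gives
$$
az\le C\{\Lambda+\log(1+z)\}\le C\{\Lambda+\log(1/a)+\log(1+az)\}.
$$
Hence $az\le C\{\Lambda+\log(1/a)\}$, and
$$
\int f^2d\nu=\int_0^12a\,\nu(f>a)\,da\le Cp_0\Lambda/m .
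$$

If the loss of the median fit at $x$ exceeds $y$, so do the losses of two of the three independent fits. The risk of the median fit is therefore at most $3\int f^2d\nu$. By the triangle inequality, $\rho=h(\tilde\beta_{A_0},\beta^0)$ satisfies $E\rho^2\le Cp_0\Lambda/n$.

*Step 2: the tournament.* Condition on the first three parts. For $A\ne A_0$, let $h_A=h(\tilde\beta_A,\beta^0)$, so that $h_A^2\ge|A_0\setminus A|\,C_{\min}$. If $h_A\ge5\rho$, then $h(\tilde\beta_A,\tilde\beta_{A_0})\ge\frac45h_A\ge4\rho$. In that case $A$ beats $A_0$ with probability at most $e^{-mh_A^2/7}$, by (T3).

Let $s_0$ be the score of $A_0$. At most $p^{2k}$ sets $A$ have $|A_0\setminus A|=k$. Under (1) with $d_0$ large,
$$
Es_0^2\le36\rho^2+2\sum_{A\ne A_0}h_A^2e^{-mh_A^2/7}\le36\rho^2+\frac Cm\sum_{k=1}^{p-p_0}p^{2k}e^{-mkC_{\min}/14}\le36\rho^2+\frac Cm .
$$
If the selected set is not $A_0$, then one of these two sets beats the other, and both have score at most $s_0$. Hence $h(\tilde\beta,\tilde\beta_{A_0})\le s_0$, and $h(\tilde\beta,\beta^0)\le s_0+\rho$. ∎

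### Proof of Theorem 3

Let $\eta=p_0/n\le D^2/2$. We first build a block with three parameters, and then embed copies of it in the band.

A block has cells $j=1,\dots,N$. Cell $j$ has a vector $z_j\in\mathbb R^3$ and design mass $m/n$, where $m$ is an integer and $Nm\le1/\eta$. The linear predictor in cell $j$ is $z_j^T\theta$, and $\theta$ ranges over a finite set of candidates. The *block loss* is $m$ times the sum over the cells of the squared Hellinger distances.

*Step 1: the block when $\kappa(\eta)$ exceeds a large universal constant.* Take $t$ and $s$ satisfying (3) with $\kappa=\kappa(\eta)/2$. If $|\phi(t+s)-\phi(t)|>1$, shorten $s$ until this increment equals $1$. Doing so preserves (3). Put
$$
H=v(t,t+s)\in(\kappa\eta,1],\qquad N=\lfloor\sqrt\kappa\rfloor,\qquad m=\Big\lfloor\frac{\log N}{8H}\Big\rfloor .
$$
Then $mH\ge(\log N)/16$, and $Nm\le N\log N/(8\kappa\eta)\le1/\eta$.

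Let $z_j=(1,j,j^2)^T$, and define candidates $\theta_1,\dots,\theta_N$ by
$$
z_j^T\theta_k=t+s-s(j-k)^2 .
$$
Under $\theta_k$, cell $k$ has predictor $t+s$. Every other cell has a predictor $t'$ between $t$ and $t-\kappa s$. For such $t'$, (3) gives $v(t,t')\le H/\kappa$. Since $H\le b''(\phi(t))$, it follows that $|\phi(t')-\phi(t)|<1$.

Consider the reference law under which every cell of the block has predictor $t$. By (6), the Kullback–Leibler divergence of the sample law under $\theta_k$ from the reference is at most
$$
m(H+NH/\kappa)\le2mH\le\tfrac14\log N .
$$
This holds for both fixed and random designs. By Fano's lemma, any rule for identifying a uniformly drawn $k$ errs with probability at least $1/2$.

In cell $k$, the predictors under $\theta_k$ and under any other candidate lie on opposite sides of $t$, the latter possibly at $t$. By monotonicity and (6), the block loss between two candidates is at least $cmH\ge c\Lambda$.

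*Step 2: the block otherwise.* Now $\Lambda\le C$. Use one cell, with $z_1=(1,0,0)^T$ and $m=\lfloor1/\eta\rfloor$. By continuity and $\eta<D^2$, there are two candidates whose response laws have $h_0^2=\eta/16$.

The block loss between them is at least $1/32\ge c\Lambda$. The two sample laws have squared Hellinger distance at most $1/16$, and so total variation distance below $1/2$. Any rule for identifying a uniformly drawn candidate therefore errs with probability at least $1/4$.

In both cases, an estimator yields an identification rule, namely the choice of the nearest candidate. By the triangle inequality, every estimator has Bayes expected block loss at least $c\Lambda$.

*Step 3: embedding.* Take $L=\lfloor(p_0-1)/3\rfloor\ge p_0/6$ blocks, and list their parameters as $\vartheta_1,\dots,\vartheta_{3L}$. For a small $\delta>0$, set
$$
\beta_a=1+\delta\vartheta_a\ \ (a\le3L),\qquad\beta_a=1\ \ (3L<a\le p_0),\qquad\beta_a=0\ \ (a>p_0).
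$$
Let $\mathcal B$ consist of these vectors as each block runs through its candidates.

Let $e_a$ be the $a$th unit vector. Choose $t_*$ with $h_0\{\phi(t_*),\phi(0)\}>D/3$, which is possible by the triangle inequality. The design has three kinds of points.

- A cell with vector $z$, in the block with coordinates $a_1,a_2,a_3$, is placed at $x=\delta^{-1}\sum_{r=1}^3z^{(r)}(e_{a_r}-e_{p_0})$. Its linear predictor is then $z^T\theta$, as required. These points have total mass at most $1/3$.
- For each $a\le p_0$, the point $t_*e_a$ has mass $\lfloor n/(2p_0)\rfloor/n\ge1/(4p_0)$.
- The remaining mass is at $x=0$.

All masses are multiples of $1/n$, so this also defines a fixed design.

For small $\delta$, every $\beta\in\mathcal B$ has support $\{1,\dots,p_0\}$ and satisfies $h_0\{\phi(t_*\beta_a),\phi(0)\}\ge D/3$ for all $a\le p_0$. A vector that vanishes in $k$ of these coordinates is therefore at squared distance at least $kD^2/(36p_0)$ from $\beta$. This proves (A).

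Now give the blocks independent uniform priors. Suppose first that the responses at the points $t_*e_a$ have law $Q_{\phi(t_*)}$, so that they carry no information. Apply Steps 1 and 2 to each block, conditionally on the parameters of the others. The expected sum of the block losses is then at least $cL\Lambda$.

Label the design points by their cells, so that the labels do not depend on $\delta$. As $\delta\to0$, the actual sample laws converge in total variation to those just considered, uniformly over the finitely many hypotheses. The loss is bounded. So for small $\delta$ the same lower bound holds for every estimator, with $c/2$ in place of $c$. Finally, $nh^2$ is at least the sum of the block losses. This proves (B). ∎

### Proof of Proposition 1

Because (3) is strict, $\sup_{\eta>0}\kappa(\eta)=\kappa(0)$.

Suppose (5) holds. Given $t$ and $s>0$, let $u=\phi(t)$ and $\delta=[\phi(t+s)-u]$. Then $s\ge\psi(u+\delta)-\psi(u)$, so $Ms\ge\psi(u)-\psi(u-\delta)$. The case $s<0$ is symmetric. Hence
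$$
|[\phi(t-\kappa s)-\phi(t)]|\ge|[\phi(t+s)-\phi(t)]|\qquad\text{for all }t,\ s\text{ and }\kappa\ge M. \tag{13}
$$
So $\kappa(0)\le M$.

Conversely, suppose there is no cliff of some order $\kappa$ at resolution $0$. Then
$$
|[\phi(t-\kappa s)-\phi(t)]|\ge\kappa^{-1/2}\,|[\phi(t+s)-\phi(t)]|\qquad\text{for all }t,\ s. \tag{14}
$$
A maximal interval on which $\phi$ is constant would have a finite endpoint. A small outward step from that endpoint would violate (14). So $\phi$ is strictly increasing.

Let $|\phi(t+s)-\phi(t)|=\delta\in(0,1]$, and put $t_j=t+s-(\kappa+1)^js$, so that $t_0=t$. Applying (14) at $t_j$ with step $(\kappa+1)^js$ gives $|\phi(t_{j+1})-\phi(t_j)|\ge\delta/\sqrt\kappa$. Thus
$$
|\phi(t_j)-\phi(t)|\ge j\delta/\sqrt\kappa .
$$
Since $s$ may have either sign, $\phi$ is onto. Taking $j=\lceil\sqrt\kappa\rceil$ gives (5) with $M=(\kappa+1)^j$.

Finally, (5) with $\delta=1$ shows that $|\psi(u)|$ grows at most exponentially in $|u|$. Hence $|\phi(t)|\ge a\log|t|-O(1)$ for some $a>0$. The tail bound follows from $\min(F,1-F)\le e^{-|\phi|}$. ∎

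### Proof of Proposition 2

**(A)** For the logit, probit, complementary log-log and Student $t_\nu$ links, $\psi'(u)$ has order
$$
1,\qquad(1+|u|)^{-1/2},\qquad\{1+\max(u,0)\}^{-1},\qquad e^{|u|/\nu},
$$
respectively. In each case $\psi'(u)/\psi'(u')$ is bounded for $|u-u'|\le1$, which gives (5).

**(B)** Suppose $\phi(-\infty)$ is finite; the other case is symmetric. Fix $t_0$ with $\phi(t_0)>\phi(-\infty)$, put $s=t_0-t$, and let $t\to-\infty$. Then $v(t,t+s)$ tends to some $H_0>0$, while $v(t,t-\kappa s)\to0$. Thus $H_0/\eta\le\kappa(\eta)\le1/\eta$ for $\eta\le1$.

**(C)** Write $\phi=\chi\circ\phi_1$, where
$$
\phi_1(t)=\operatorname{sgn}(t)\{\log(e+|t|)-1\},\qquad\chi(y)=\operatorname{sgn}(y)\{(1+|y|)^a-1\}.
$$
Then $\chi'=a(1+|\chi|)^{1-1/a}\le1$, and $\phi_1$ satisfies (5) with $M=e$. Also $e^{-|u|}/4\le b''(u)\le e^{-|u|}$. Put $U=\frac12\log(1/\eta)$.

For the lower bound, choose $t$ with $\phi(t)=-U$. Take $s=-t$ and $\kappa=(1+U)^{1/a-1}$. Between $t$ and $t-\kappa s$, the function $\phi_1$ changes by at most $\log(\kappa+1)$. So $\phi$ changes by at most $\log(\kappa+1)/\kappa$. Hence (3) holds once $U\ge1$ and
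$$
\log^2(\kappa+1)/\kappa+4\kappa\sqrt\eta<1 .
$$
Both conditions hold for small $\eta$.

For the upper bound, (3) forces $b''(\phi(t))>\eta$, and so $|\phi(t)|\le2U$. Wherever $|\phi|\le2U+1$, we have $\chi'\ge\gamma\equiv a(2U+2)^{1-1/a}$. Applying (13) to $\phi_1$ shows that, for $\kappa\ge e$,
$$
|[\phi(t-\kappa s)-\phi(t)]|\ge\gamma\,|[\phi_1(t-\kappa s)-\phi_1(t)]|\ge\gamma\,|[\phi(t+s)-\phi(t)]| .
$$
Thus $\kappa(\eta)\le\max(e,\gamma^{-2})$. Both bounds on $\kappa(\eta)$ have the order of a positive power of $U$, which proves (C).

**(D)** Condition (5) holds with $M=1/a$, so $\kappa(\eta)\le\min(1/a,1/\eta)$. With $t=0$ and $s=1$, (3) holds whenever $a^2\kappa^3+\kappa\eta<1$. Hence $\kappa(\eta)\ge\min\{(2a^2)^{-1/3},(2\eta)^{-1}\}$. Together with $\kappa(\eta)\ge1$, this proves (D). ∎
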